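# How to Prove Wilson's Algorithm Correct by Counting the Arcs That Cross One Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wilson's algorithm uses loop-erased random walks to generate a spanning tree of a finite weighted directed graph, directed towards a given root. Provided some such tree has positive weight, each one appears with probability proportional to its weight. This paper proves that fact from two observations: the erased arcs have equal in-degree and out-degree at every vertex, and such a set of arcs enters any set of vertices as often as it leaves. The proof uses no commutation of cycles, Green's functions or determinants. We also recover the running-time theorems of Propp and Wilson, including exact sampling from an irreducible Markov chain on two or more states, with an expected number of transitions below 22 times the mean hitting time.

## 1. Introduction

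Two basic sampling tasks are to draw a spanning tree of a weighted directed graph and to draw a state from the stationary distribution of a Markov chain. Propp and Wilson [16], following Wilson [17], solved both with one procedure, assuming that the chain can be stepped from any chosen state. The procedure grows a tree by repeatedly attaching the loop-erasure of a random walk. Their main result on it has three parts: the tree has the right distribution, the expected cost is a mean commute time, and the root can be left unspecified at the price of a constant factor [16, Theorems 13–15].

Here we give a simpler proof of all three parts, and of the accompanying theorem that cycles may be popped in any order [16, Theorem 16]. The idea is to describe the output without describing the run that produces it. Subsection 1.1 gives this description, and subsection 1.2 compares it with earlier work. Section 2 states the algorithms and theorems, and section 3 proves the theorems without relying on any outside result beyond elementary facts about finite Markov chains.

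### 1.1. A Simple Description of the Output

Give each vertex other than the root a stack of independent random outgoing arcs, from which the walks will take their steps. Suppose we remove finitely many arcs from the top of each stack. Call the removal *balanced* if, among the removed arcs, every vertex has in-degree equal to out-degree. We will see that

> *the algorithm erases the only balanced removal that leaves a tree on top of the stacks.*

For example, take vertices $a,b$ and root $r$, with the stack at $a$ pointing to $b,a,b,\dots$ and the stack at $b$ pointing to $a,r,\dots$. The balanced removals take $(0,0)$, $(1,1)$ or $(2,1)$ arcs from the two stacks. Only the last uncovers a tree, namely $a\to b\to r$. This is also the loop-erasure of the walk $a,b,a,a,b,r$.

Whether a removal is balanced depends only on the arcs removed, and the tree it uncovers depends only on the next arc of each stack. These are independent, and the chance that the next arcs form a given tree is the weight of that tree. So correctness comes down to the word "only" in the statement above. We prove it by counting arcs across one cut (Lemma 4).

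### 1.2. History of Proofs of Wilson's Algorithm

The original proof [17] [16] uses the stacks of Diaconis and Fulton [5]. It identifies the algorithm with a process that pops cycles off the stacks, and colors each arc by its depth. It then shows, by rearranging sequences of pops, that the colored cycles popped do not depend on the order. Finally it observes that any tree can lie beneath any such collection of cycles. Versions appear in Lyons and Peres [13], in Jerrum's account of partial rejection sampling [9], and recently in Glew and Pylyavskyy [7].

A second proof, found in Marchal [14], Lawler [11], and Kozdron, Richards and Stroock [10], computes the probability of a tree. A last-exit decomposition expresses it as the weight of the tree times a product of Green's functions on shrinking domains. One must then show that this product does not depend on the order in which vertices are removed.

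A third proof starts from Pemantle's theorem [15] that a path in the random tree is a loop-erased walk, and proceeds by contraction and induction. Hu, Lyons and Tang [8] obtain the path theorem by methods related to the BEST theorem.

| Proof | What is tracked | Key step |
|---|---|---|
| cycle popping | partially ordered colored cycles | reordering sequences of pops |
| Green's functions | one factor per vertex, each on its own domain | Cramer's rule or an exchange identity |
| path by path | conditional laws on contracted graphs | the path theorem |
| this paper | one integer per vertex | arcs in equal arcs out |

*Table 1: Proofs that Wilson's algorithm has the correct distribution.*

Our ingredients have precedents. The closest is Friedrich and Levine's characterization of the odometer of a growth model driven by stacks [6, Theorem 1 and Lemma 3]. They compare two firing vectors by counting arcs on the set where one exceeds the other, and they use an acyclic configuration to make the count strict. Lemma 4 adapts their count to the case in which nothing is transported and the tree lies just below the counted arcs.

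The pairing of balanced graphs with last-exit trees goes back to van Aardenne-Ehrenfest and de Bruijn [2], and the passage between cycles and balanced lists of arcs to Cartier and Foata [4]. Le Jan [12, section 4] describes the law of the erased arcs as a random Eulerian network, and our formula (1) is a form of that description. What we add is that the cut count, on its own, proves the algorithm correct. We have not found this proof in the literature.

## 2. Loop-Erased Random Walk Algorithms

Let $p(u,v)$ be the transition probabilities of a Markov chain on a finite set $V$ of $n\ge2$ vertices. A call to `RandomSuccessor`$(u)$ returns a fresh sample from $p(u,\cdot)$. A *tree rooted at $r$* is a map $T:V\setminus\{r\}\to V$ whose arcs $v\to T(v)$ contain no cycle, where a self-loop counts as a cycle. Its weight is
$$w(T)=\prod_{v\ne r}p(v,T(v)).$$
Let $Z_r$ be the total weight of the trees rooted at $r$, and let $Z=\sum_r Z_r$. Note that $Z_r>0$ exactly when $r$ can be reached from every vertex.

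General nonnegative weights reduce to this case as in [16]. When the root is fixed, we normalize the weights leaving each other vertex. When it is not, we first add self-loops to make all the total outgoing weights equal. In both cases the weights of the trees being sampled are multiplied by a common constant.

The algorithm for a prescribed root is shown in Figure 1.

```
RandomTreeWithRoot(r):
    A ← {r}
    while some vertex x lies outside A
        walk from x until reaching A; at each step u → v set T(u) ← v
        follow T from x to A, and add the vertices of this path to A
    return T
```

*Figure 1: Wilson's algorithm. The choice of $x$ is arbitrary and may depend on the run so far.*

**Theorem 1** *If $Z_r>0$, then* `RandomTreeWithRoot`$(r)$ *halts with probability 1 and returns each tree $T$ rooted at $r$ with probability $w(T)/Z_r$. The tree is independent of the numbers of calls to* `RandomSuccessor` *made at the various vertices.*

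Let $g_r(u)$ be the expected number of visits to $u$, counting time 0, that a walk from $u$ makes before reaching $r$. Thus $g_r(r)=0$. Put
$$c(r)=\sum_u g_r(u).$$
For an irreducible chain, let $\pi$ be the stationary distribution and $H(u,v)$ the expected time to reach $v$ from $u$, with $H(u,u)=0$. The *mean hitting time* is $\tau=\sum_{u,v}\pi(u)\pi(v)H(u,v)$.

**Theorem 2** *If $Z_r>0$, then* `RandomTreeWithRoot`$(r)$ *makes on average $c(r)$ calls to* `RandomSuccessor`. *If the chain is irreducible, then*
$$c(r)=\sum_u\pi(u)\bigl(H(u,r)+H(r,u)\bigr),\qquad\text{and so}\qquad \sum_r\pi(r)c(r)=2\tau .$$

To leave the root unspecified, Propp and Wilson adjoin an absorbing vertex $\dagger$. At each step the walk moves to $\dagger$ with probability $\varepsilon$, an event called a *death*, and otherwise it calls `RandomSuccessor`. Figure 2 shows how this augmented chain is used.

```
Attempt(ε):
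    run RandomTreeWithRoot(†) on the augmented chain,
        stopping with Failure if a second death occurs
    delete † and return the remaining tree

RandomTree():
    for i = 1, 2, 3, ...
        run Attempt(ε_i), and return its tree if it succeeds
```

*Figure 2: The algorithm for an unspecified root. Here $\varepsilon_i=2^{-i}\varepsilon_0$, with $\varepsilon_0=1$ unless stated otherwise.*

**Theorem 3** *Suppose $Z>0$, and let $c_*=\min\{c(r):Z_r>0\}$. Then* `RandomTree` *halts with probability 1 and returns each rooted tree $T$ with probability $w(T)/Z$. On average it makes fewer than $11c_*$ calls to* `RandomSuccessor`. *If the chain is irreducible, this is fewer than $22\tau$ calls, and the root of the tree has distribution $\pi$.*

*If instead $\log_2\varepsilon_0$ is chosen uniformly from $[0,1)$, the same holds with the bounds $10.5c_*$ and $21\tau$.*

The total running time of either algorithm is linear in $n$ plus the number of steps walked, provided each attempt clears only the array entries it has touched. Our bounds apply to all steps, including deaths, and $c(r)\ge n-1$. Hence the expected running times are $O(c(r))$ and $O(c_*)$.

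## 3. Analysis of the Algorithms

Fix the root $r$. For $v\ne r$ and $j\ge1$, let $S_{v,j}$ be independent random vertices, with $S_{v,j}$ distributed as $p(v,\cdot)$. We regard $S_{v,j}$ as the arc $v\to S_{v,j}$, and use it as the answer to the $j$th call at $v$.

Given a vector $k=(k_v)_{v\ne r}$ of nonnegative integers, let $D(k)$ be the directed multigraph on $V$ formed by the first $k_v$ arcs of each stack. Let $\mathrm{Top}(k)$ be the map $v\mapsto S_{v,k_v+1}$, formed by the next arcs. Call $k$ *balanced* if every vertex has equal in-degree and out-degree in $D(k)$. Summing over any set $U$ of vertices, we see that $D(k)$ then has as many arcs entering $U$ as leaving $U$.

**Lemma 4** *If $k$ and $\ell$ are balanced and $\mathrm{Top}(\ell)$ is a tree, then $k_v\le\ell_v$ for all $v$. In particular, at most one balanced vector has a tree on top.*

**Proof:** Suppose that $U=\{v:k_v>\ell_v\}$ is nonempty. Write $\mathrm{in}(k)$ and $\mathrm{out}(k)$ for the numbers of arcs of $D(k)$ entering and leaving $U$.

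Arcs entering $U$ come from stacks outside $U$, where $k_v\le \ell_v$. Hence $\mathrm{in}(k)\le\mathrm{in}(\ell)$.

Arcs leaving $U$ come from stacks in $U$, where $D(k)$ contains the arcs of $D(\ell)$ and also those of $\mathrm{Top}(\ell)$. Some arc of this tree leaves $U$, because $r\notin U$. Hence
$$\mathrm{out}(k)>\mathrm{out}(\ell)=\mathrm{in}(\ell)\ge\mathrm{in}(k),$$
contradicting the balance of $k$. $\square$

**Proof of Theorem 1:** The algorithm runs fewer than $n$ walks, and each reaches $A$ with probability 1, so it halts. Let $K_v+1$ be the number of calls made at $v$. The algorithm keeps the last arc read from each stack, so its output is $\mathrm{Top}(K)$.

In each walk, following last exits from the starting point leads forward in time. It therefore traces a simple path to $A$, and the stretches of the walk between the arcs of this path are closed walks. The paths make up $\mathrm{Top}(K)$, which is thus a tree. The closed walks make up $D(K)$, so $K$ is balanced.

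By Lemma 4, no other vector has these two properties. So for any fixed vector $k$ and tree $T$, the event that $K=k$ and the output is $T$ agrees almost surely with the event that $k$ is balanced and $\mathrm{Top}(k)=T$. These last two conditions involve disjoint entries of the stacks. Therefore
$$\Pr[K=k,\ \text{output}=T]=\Pr[k\text{ is balanced}]\cdot w(T).\tag{1}$$
The right side is a function of $k$ times $w(T)$. Hence the output is independent of $K$, and its distribution is proportional to $w$. $\square$

Our description of $K$ makes no reference to the starting points of the walks. Thus, on given stacks, *the output and the number of calls at each vertex are almost surely the same for every choice of starting points*.

The lemma also yields the cycle-popping theorem [16, Theorem 16]. To *pop* a cycle formed by the top arcs is to remove those arcs from their stacks.

**Corollary 5** *Fix any stacks, and pop cycles for as long as there is one to pop. Either no sequence of choices terminates, or all of them do, with the same number of arcs removed from each stack and hence the same tree on top.*

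**Proof:** At every stage the removed arcs form a union of cycles, so their counts form a balanced vector. Suppose some sequence terminates, with counts $\ell$. Then $\mathrm{Top}(\ell)$ is a tree. By Lemma 4 every sequence has counts at most $\ell$, so it terminates, and by uniqueness it terminates at $\ell$. $\square$

We turn to running times. As in [16], we study a vertex by starting the first walk there.

**Proof of Theorem 2:** To count the calls at $u\neq r$, start the first walk at $u$. That walk runs until it reaches $r$. Afterwards $u$ belongs to $A$ and receives no further calls. So the expected number of calls at $u$ is $g_r(u)$, and the expected total is $c(r)$.

For an irreducible chain it remains to check the standard identity $g_r(u)=\pi(u)(H(u,r)+H(r,u))$ for $u\ne r$ (see [1, chapter 2]). Walk from $u$ until reaching $r$, and continue until next reaching $u$. Let $\mu(v)$ be the expected number of departures from $v$. The walk is closed, so departures equal arrivals and $\mu(v)=\sum_x\mu(x)p(x,v)$. Thus $\mu$ is $\pi$ times the expected length $H(u,r)+H(r,u)$. All departures from $u$ occur before $r$ is reached, so $\mu(u)=g_r(u)$. $\square$

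The next lemma replaces the argument in [16] that starts from a stationary vertex and suppresses later deaths.

**Lemma 6** *Suppose $Z>0$ and $0<\varepsilon<1$, and let $q$ be the probability that* `Attempt`$(\varepsilon)$ *fails. Then:*

1. *given success, the attempt returns $T$ with probability $w(T)/Z$;*
2. *the expected number of steps is $(1+q)/\varepsilon$;*
3. $q\le\varepsilon c_*$.

**Proof:** Imagine that the run is completed even if it fails. A step to $\dagger$ ends a walk and is never erased. So the number $N\ge1$ of deaths is the number of children of $\dagger$ in the completed tree, and success means $N=1$. The trees with $N=1$ correspond to the rooted trees $T$ on $V$, and have weights $\varepsilon(1-\varepsilon)^{n-1}w(T)$. Part 1 now follows from Theorem 1.

The actual attempt sees one death if it succeeds and two if it fails. Each step is a death with probability $\varepsilon$, whatever happened before. Hence $\varepsilon$ times the expected number of steps equals $1+q$, which is part 2.

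For part 3, let $a(v,u)$ be the probability that the augmented walk from $v$ dies at $u$, meaning that it steps to $\dagger$ from $u$. Starting the algorithm at $u$ shows that $u$ is a child of $\dagger$ with probability $a(u,u)$. (This observation is also used by Avena and Gaudillière [3].)

Choose $r$ with $c(r)=c_*$. A walk from $u$ that dies at $u$ does so either before or after reaching $r$. Before reaching $r$ it visits $u$ at most $g_r(u)$ times on average, and each visit is fatal with probability $\varepsilon$. By the Markov property at $r$,
$$a(u,u)\le\varepsilon g_r(u)+a(r,u).$$
Summing over $u$ gives $\mathrm{E}[N]\le\varepsilon c_*+1$. Therefore $q\le\mathrm{E}[N-1]\le\varepsilon c_*$. $\square$

**Proof of Theorem 3:** We estimate the cost by a series like the one in [16]. Fix any $\varepsilon_0\in[1,2)$. Let $q_i$ be the failure probability of `Attempt`$(\varepsilon_i)$, and put $Q_i=q_1\cdots q_i$ and $Q_0=1$. By Lemma 6, the expected total number of steps is
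$$\sum_{i\ge1}\frac{Q_{i-1}+Q_i}{\varepsilon_i}\le3\sum_{i\ge0}\frac{Q_i}{\varepsilon_i}.$$

Since $c_*\ge n-1\ge1$, there is an $m\ge0$ for which $y=c_*\varepsilon_m$ lies in $[1,2)$. The terms of the last sum with $i\le m$ add up to less than $2/\varepsilon_m=2c_*/y$. For $i=m+1+j$ with $j\ge0$, Lemma 6 gives
$$\frac{Q_i}{\varepsilon_i}\le\frac{(c_*\varepsilon_{m+1})\cdots(c_*\varepsilon_i)}{\varepsilon_i}=c_*\,y^j\,2^{-j(j+1)/2}.$$
So the expected number of steps is less than $3c_*\varphi(y)$, where
$$\varphi(y)=\frac2y+\sum_{j\ge0}y^j\,2^{-j(j+1)/2}.$$
The function $\varphi$ is convex on $[1,2]$, and
$$\varphi(1)=\varphi(2)=3+\tfrac12+\tfrac18+\tfrac1{64}+\cdots<\tfrac{11}3 .$$
This gives the bound $11c_*$, and shows that the algorithm halts with probability 1. The attempts are independent, so its output has the distribution in part 1 of Lemma 6.

If $\log_2\varepsilon_0$ is uniform on $[0,1)$, then so is $\log_2y$. The mean of $\varphi(y)$ is then
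$$1+\frac1{\ln2}\Bigl(1+\sum_{j\ge1}\frac{2^j-1}{j\,2^{j(j+1)/2}}\Bigr)<1+\frac{1.73}{\ln 2}<3.5,$$
which gives the bound $10.5c_*$.

Finally, suppose the chain is irreducible. Theorem 2 gives $c_*\le2\tau$, and hence the bounds $22\tau$ and $21\tau$. The root is $r$ with probability $Z_r/Z$, which equals $\pi(r)$ by the Markov chain tree theorem. We recall its usual proof. Consider the maps $V\to V$ that have exactly one cycle, with that cycle passing through $r$. Deleting the arc out of $r$ shows that their total weight is $Z_r$. Deleting instead the arc of the cycle into $r$ shows that it is $\sum_uZ_u\,p(u,r)$. Thus $(Z_r)$ is stationary. $\square$

## 4. Caveats and Comments

The correctness proof consists of Lemma 4 and the three paragraphs after it. It never needs to know which cycles were erased, in what order, or with what probability. The same lemma gives independence of the starting points, which the running-time proofs then use.

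The algorithms and the constants 22 and 21 are due to Propp and Wilson. They reach 21 with a random initial value and the ratio 2.3, and the calculation above shows that the ratio 2 suffices. Irreducibility is used only to express the results in terms of $\pi$ and $\tau$. The bounds in terms of $c(r)$ and $c_*$ require only a tree of positive weight.

The paper [16] also contains algorithms based on coupling from the past, including cover-time algorithms for a chain that can be watched but not restarted. Those results are separate from the ones treated here, and we make no claim about them.

## Open Problems

Sink popping and other forms of partial rejection sampling [9] are proved correct by reordering resampling steps, as cycle popping was. For which of them can the discarded entries be recognized by a conservation law, so that an analogue of Lemma 4 holds?

## References

[1] D. Aldous and J. A. Fill. *Reversible Markov Chains and Random Walks on Graphs.* Unfinished monograph, 2002.

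[2] T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. *Simon Stevin*, 28:203–217, 1951.

[3] L. Avena and A. Gaudillière. Random spanning forests, Markov matrix spectra and well distributed points. arXiv:1310.1723.

[4] P. Cartier and D. Foata. *Problèmes combinatoires de commutation et réarrangements.* Lecture Notes in Mathematics 85, Springer, 1969.

[5] P. Diaconis and W. Fulton. A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rendiconti del Seminario Matematico, Università e Politecnico di Torino*, 49:95–119, 1991.

[6] T. Friedrich and L. Levine. Fast simulation of large-scale growth models. arXiv:1006.1003.

[7] R. Glew and P. Pylyavskyy. Cycle popping and positivity in linear Laurent phenomenon algebras. arXiv:2611.31443.

[8] Y. Hu, R. Lyons, and P. Tang. A reverse Aldous–Broder algorithm. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 57(2):890–900, 2021.

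[9] M. Jerrum. Fundamentals of partial rejection sampling. arXiv:2106.07744.

[10] M. J. Kozdron, L. M. Richards, and D. W. Stroock. Determinants, their applications to Markov processes, and a random walk proof of Kirchhoff's matrix tree theorem. arXiv:1306.2059.

[11] G. F. Lawler. Topics in loop measures and the loop-erased walk. arXiv:1709.07531.

[12] Y. Le Jan. Markov loops, free field and Eulerian networks. arXiv:1405.2879.

[13] R. Lyons and Y. Peres. *Probability on Trees and Networks.* Cambridge University Press, 2016.

[14] P. Marchal. Loop-erased random walks, spanning trees and Hamiltonian cycles. *Electronic Communications in Probability*, 5:39–50, 2000.

[15] R. Pemantle. Choosing a spanning tree for the integer lattice uniformly. *Annals of Probability*, 19(4):1559–1574, 1991.

[16] J. G. Propp and D. B. Wilson. How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. *Journal of Algorithms*, 27:170–217, 1998.

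[17] D. B. Wilson. Generating random spanning trees more quickly than the cover time. In *Proceedings of the Twenty-Eighth Annual ACM Symposium on Theory of Computing*, pages 296–303, 1996.
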